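# The Size of Optimality Proofs for a Mixed Integer Programming-based Multi-Category Constrained Discriminant Model

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Mixed-integer models for classification promise a rule that is provably best on the training data. We ask how large the proof must be for the constrained discriminant model DAMIP when the Bayes optimal rule is known and the $n$ observations come from a regular distribution. If $q$ of the misclassification limits are slack, the smallest branch-and-bound tree has $n^{q/3}$ leaves, up to logarithmic factors. Cutting planes change this answer. With three groups, conflict-graph cuts reduce the tree to polylogarithmic size. For every larger number $G$ of groups, there are instances on which no family of sparse cuts does so, and the exponent grows like $G^2/3$. For the minimum-misclassification hyperplane in $\mathbb R^d$ we find both exponents exactly: $d/3$ without cuts and $(d-2)/3$ with sparse cuts. Cuts on two observations already attain the second exponent.

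**Keywords:** constrained discriminant analysis, mixed integer program, branch-and-cut, conflict graph, average-case complexity, reserved judgment.

## 2 Introduction

A classification rule assigns observations to groups, and in many applications some kinds of error must be kept rare. Anderson [2] described the rule that maximizes the probability of correct classification under a limit on each intergroup error rate, when judgment may be reserved. Gallagher, Lee, and Patterson [13] estimate its $G(G-1)$ parameters by a mixed-integer program, now called DAMIP. Brooks and Lee [7] study the consistency of this estimate given the Bayes optimal rule.

That analysis concerns an optimal solution, and optimality is expensive to establish. The experiments in [7] stop the solver after two hours. In later work, Brooks and Lee [8] show that the problem is NP-complete for a general number of groups, and they report that cuts from conflict graphs reduce solution times by up to a factor of twenty. Neither finding says how the search tree grows on sampled data, or whether cuts change its order of growth.

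This work addresses both questions. The table gives exponents of $n$ for the number of leaves. Here $G\ge3$ and $d\ge 2$ are fixed, and $q$ counts the limits that are slack at the Anderson optimal rule.

| Model | No cuts (exact) | Conflict cuts (upper bound) | All cuts on $n^{o(1)}$ observations (lower bound) |
|---|---|---|---|
| DAMIP | $\dfrac q3$ | $\dfrac{(q-1)_+(G-3)}{3(G-2)}$ | $\dfrac{q-2G}{3}$ |
| Hyperplane in $\mathbb R^d$ | $\dfrac d3$ | $\dfrac{d-2}3$ | $\dfrac{d-2}3$ |

The upper bounds are attained by best-first searches that always return a proved optimum. The lower bounds are unconditional and allow branching into arbitrary convex sets of parameters. Note that binding limits make the problem easier. When all limits bind, a polylogarithmic tree suffices for any fixed number of groups.

The hyperplane problem is NP-hard in general dimension [17]. Exact methods include the branch-and-bound algorithms of Nguyen and Sanner [20] and the $O(n^{d+1})$ enumeration of He and Little [15]. For DAMIP, enumeration examines $O(n^{G(G-1)})$ cells. Dey, Dubey, and Molinaro [10] bound tree sizes for random integer programs with a fixed number of rows, whereas our programs have rows for every observation. Sparse cuts are studied by Dey, Molinaro, and Wang [11] and by Basu et al. [4]. We know of no earlier determination of tree size for either model on sampled data.

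Several ideas come from elsewhere. The scale $n^{-1/3}$ is that of Kim and Pollard [18]. Counting unpruned boxes near an optimum follows Du and Kearfott [12]. Lemma 4.2 is a constrained relative of results on near-optimal solutions in [5, 9, 14]. Lemma 5.2 uses a multiscale argument from the theory of random matchings [1, 19].

The rest of this section describes the models, the proofs of optimality, and the VC inequality that we use. Section 3 defines regular instances and Section 4 studies their near-optimal rules. Sections 5 and 6 prove the upper and lower bounds. Section 7 applies them.

### 2.1 Anderson Optimal Rule

We treat both models in one notation. The observations $(\xi_i,Y_i)$ are i.i.d., where $\xi_i$ is a unit vector in $\mathbb R^{d+1}$, $d\ge2$, and $Y_i$ is a group. The *labels* are the groups and possibly the reserved label $0$. The parameter $\theta$ ranges over a compact box $\Theta\subset\mathbb R^p$, and

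$$\phi_\theta(\xi)=\arg\max_a A_a(\theta)\cdot\xi ,$$

where each $A_a$ is affine in $\theta$ and ties go to the smallest label. Write $\nu_{ab}=A_a-A_b$.

* In **DAMIP**, $\xi$ is the direction of $(f(x|1),\dots,f(x|G))$ and $\theta=(\lambda_{hg})_{h\ne g}\in[0,\bar\lambda]^{G(G-1)}$. The scores are $A_0=0$ and $A_g\cdot\xi=\pi_g\xi^g-\sum_{h\ne g}\lambda_{hg}\xi^h$, where the $\pi_g>0$ are the priors. Thus $d=G-1$.
* In the **hyperplane model**, $\xi$ is the direction of $(x,1)$ with $x\in\mathbb R^d$. There are two labels and no limits, and $A_1=(1,\theta)$, $A_2=0$. Thus $p=d$.

Let $u_{ai}\ge0$, with $\sum_a u_{ai}=1$, be a fractional assignment of labels. Define the objective and, for each limit $j=(h,g)$, the excess

$$N_0(u)=\sum_i u_{Y_i i},\qquad N_j(u)=\sum_{i:Y_i=h}(u_{gi}-\alpha_{hg}).$$

Let $u(\theta)$ be the assignment made by $\phi_\theta$. Put $N_j(\theta)=N_j(u(\theta))$ and $M_j(\theta)=EN_j(\theta)/n$, also for $j=0$. The problem is

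$$\mathrm{OPT}=\max\{N_0(\theta):\theta\in\Theta,\ N_j(\theta)\le0\text{ for every limit }j\}.$$

An observation *takes* a label on a set of parameters if some parameter in the set assigns that label to it. It is *settled* on the set if it takes only one label.

### 2.2 Proofs of Optimality

**Definition 2.1.** For convex $\Omega\subset\Theta$, the relaxation $\mathcal R_k(\Omega)$ consists of the pairs $(\theta,u)$ such that $u$ satisfies the limits and, for every set $I$ of at most $k$ observations,

$$(\theta,u_I)\in\operatorname{conv}\{(\theta',u_I(\theta')):\theta'\in\Omega\}.$$

**Definition 2.2.** A *$k$-certificate* is a finite cover of $\Theta$ by convex sets $\Omega$, called leaves, such that $N_0<\mathrm{OPT}+1$ on each $\mathcal R_k(\Omega)$. The least number of leaves is $S_k$.

This allows branching on any linear inequality in $\theta$, and on the label of an observation with one child per label. The relaxation $\mathcal R_1$ is at least as strong as any big-$M$ formulation, even with constants tightened at every node. We call this the case of no cuts. The relaxation $\mathcal R_2$ includes the *conflict cuts* [3, 8]

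$$u_{ai}+u_{bi'}\le1\quad\text{if no }\theta\in\Omega\text{ assigns }a\text{ to }i\text{ and }b\text{ to }i'.$$

In general, $\mathcal R_k$ includes every inequality on $\theta$ and $k$ observations that is valid for the assignments made on $\Omega$.

### 2.3 VC Theory

Throughout, $n$ is large and $\ell=\log n$. The positive constants $c,C$ depend only on the model and the distribution. We write $A\lesssim B$ for $A\le\ell^CB$.

**Theorem 2.1.** *(Vapnik and Chervonenkis; see Theorem 5.1 in [6].) Let $\mathcal A$ be a class of sets with shatter coefficient $s(\mathcal A,n)$. With probability at least $1-8s(\mathcal A,2n)e^{-\ell^2/4}$, the number of observations in every $A\in\mathcal A$ differs from $nP(A)$ by at most $\ell\sqrt{nP(A)}+\ell^2$.*

We apply this to the sets $\{Y=h,\ \xi\in S\}$, where $S$ is semialgebraic of fixed, sufficiently large complexity. Their shatter coefficient is polynomial in $n$. The resulting event $\mathcal E$ has probability at least $1-e^{-c\ell^2}$.

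## 3 Regular Instances

Let $\psi_h$ be the joint density of $\xi$ and $\{Y=h\}$ on the sphere, and let $\psi=\sum_h\psi_h$. Fix $\theta^\dagger\in\Theta$. For a pair of labels $F=\{a,b\}$, let $H_F=\nu_{ab}(\theta^\dagger)^\perp$. Let $T_Fv$ be the orthogonal projection of $\nu_{ab}(\theta^\dagger+v)-\nu_{ab}(\theta^\dagger)$ onto $H_F$. This linear map records how the boundary between $a$ and $b$ moves. Call $F$ a *facet* if, at some $\xi\in H_F$ with $\psi(\xi)>0$, the scores of $a$ and $b$ under $\theta^\dagger$ exceed all others.

**Definition 3.1.** The instance is *regular* if the following conditions hold.

* **(R1)** The $\psi_h$ are Lipschitz and are positive on the same set. No $\nu_{ab}$ vanishes on $\Theta$, and no three of the points $A_a(\theta^\dagger)$ are collinear.
* **(R2)** All limits satisfy $M_j(\theta^\dagger)\le0$. Let $J$ be the set of those with equality. There are $\mu_j>0$ for $j\in J$, with $\mu_{ha}=0$ otherwise, such that for $w_{ha}=I_{\{h=a\}}-\mu_{ha}$ the function
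$$W_{ab}(\xi)=\sum_h(w_{ha}-w_{hb})\psi_h(\xi)$$
has the sign of $\psi(\xi)\,\nu_{ab}(\theta^\dagger)\cdot\xi$ and at least $c$ times its absolute value.
* **(R3)** Every group belongs to a facet, and there are $s$ facets whose maps $T_F$ are jointly injective.
* **(R4)** The Jacobian of $(M_j)_{j\in J}$ at $\theta^\dagger$ has rank $|J|$ on the coordinates in which $\theta^\dagger$ is interior to $\Theta$.

We write $V$ for the kernel of this Jacobian in $\mathbb R^p$, and $q=\dim V=p-|J|$.

**Lemma 3.1.** *Under (R1)–(R3), there is a ball $U$ about $\theta^\dagger$ with the following properties.*

*(a) For $\theta\in\Theta\cup U$, $P\{|\nu_{ab}(\theta)\cdot\xi|\le r\}\le Cr$. For $\theta\in U$, the probability of taking three labels within distance $r$ of $\theta$ is at most $Cr^2$. So is the probability of taking, within distance $r$ of $\theta^\dagger$, two labels that do not form a facet.*

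*(b) For each facet $F=\{a,b\}$ and unit vector $e\in H_F$, there is a cap of radius $c$, centered on $H_F$, on which $|e\cdot\xi|\ge c$, all $\psi_h\ge c$, and only $a$ and $b$ are taken on $U$. For $\theta,\theta'\in U$, the probability that exactly one of the two rules is correct is at least $c_0|\theta-\theta'|$.*

*(c) Each $M_j$, including $M_0$, has a Lipschitz gradient on $U$.*

*(d) The function $L=M_0-\sum_{j\in J}\mu_jM_j$ satisfies $\nabla L(\theta^\dagger)=0$ and $L(\theta^\dagger)-L(\theta)\ge c|\theta-\theta^\dagger|^2$ on $\Theta$.*

*Proof.* (a) A band of width $r$ has area $O(r)$. Two such bands with independent normals meet in area $O(r^2)$. This gives the first two claims. For the third, project $\xi$ to the nearest unit vector $\xi'\in H_F$, at distance $O(r)$. Since $F$ is not a facet, either $\psi(\xi')=0$, so that $\psi(\xi)=O(r)$, or a third score is at least as large at $\xi'$, so that $\xi$ lies in a second band.

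(b) The point that defines the facet has a neighborhood on which the densities are bounded below and only $a,b$ are taken. This neighborhood contains a cap of the required kind. Given $v=\theta'-\theta$, choose a facet with $|T_Fv|\ge c|v|$, and let $e$ be the direction of $T_Fv$. On the part of the cap near $H_F$, the function $(\nu_{ab}(\theta')-\nu_{ab}(\theta))\cdot\xi$ has constant sign and size at least $c|v|$. The label therefore changes on one of the two bands

$$\{\xi\text{ in the cap}:\ 0<\pm\,\nu_{ab}(\theta)\cdot\xi<c|v|\}.\tag{1}$$

Each band has area at least $c|v|$, and at least one of $a,b$ is a group.

(c) It suffices to treat $\int\psi_h\prod_{b\ne g}I\{\nu_{gb}(\theta)\cdot\xi>0\}\,d\xi$. Let $D_b^\pm$ be the change in the $b$th indicator when $\theta$ becomes $\theta\pm v$. It is supported on a band of width $O(|v|)$. Expand the products. Terms with two or more changes integrate to $O(|v|^2)$.

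Reflection in $\nu_{gb}(\theta)^\perp$ carries $D_b^-$ to $-D_b^+$, except on area $O(|v|^2)$. It changes the remaining factors by $O(|v|)$, except where two bands meet. Hence the second difference of the integral is $O(|v|^2)$. A continuous function with this property is both semiconvex and semiconcave, so its gradient is Lipschitz.

(d) The difference $L(\theta^\dagger)-L(\theta)$ is the sum of the integrals of $W_{ab}$ over the sets $\{\phi_{\theta^\dagger}=a,\phi_\theta=b\}$. Since $W_{ab}$ is Lipschitz and vanishes on $H_{\{a,b\}}$, the difference is $O(|\theta-\theta^\dagger|^2)$. By (R2) and (a), it is at least $cP\{\phi_\theta\ne\phi_{\theta^\dagger}\}^2$.

This probability is continuous in $\theta$ and is at least $c_0|\theta-\theta^\dagger|$ on $U$. If it is zero, then $\nu_{ab}(\theta)\perp H_F$ for every facet $F=\{a,b\}$, and (R3) gives $\theta=\theta^\dagger$. Compactness finishes the proof. □

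**Proposition 3.2.** *(a) In DAMIP, suppose that $\psi$ is Lipschitz on the sphere and positive on the open positive orthant. Let the Anderson optimal rule $\lambda^\dagger$, with entries below $\bar\lambda$, reserve judgment with positive probability. Suppose that $\lambda^\dagger_{hg}>0$ exactly for the limits that it meets with equality. Then the instance is regular, $s=G$, and $q$ is the number of slack limits.*

*(b) The hyperplane model is regular, with $s=1$ and $q=d$, for two normal groups with a common covariance matrix whose Bayes rule is interior to $\Theta$.*

*Proof.* (a) Bayes' formula gives $\psi_h=\psi\,\pi_h\xi^h/(\pi\cdot\xi)$. With $\mu_{hg}=\lambda^\dagger_{hg}/\pi_h$ we obtain $W_{ab}=\psi\,\nu_{ab}(\lambda^\dagger)\cdot\xi/(\pi\cdot\xi)$, which is (R2).

Only $A_g$ has a positive $g$th coordinate, so $A_g$ cannot lie between two other score vectors. If $A_0$ lay between two others, judgment would almost never be reserved. This proves (R1).

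Every label wins on an open subset of the orthant, and triple ties have codimension two. The facets therefore form a connected graph on the labels. Take a spanning tree rooted at $0$, and suppose $T_Fv=0$ on its $G$ edges. If moving by $v$ leaves $A_b$ unchanged and $g$ is a child of $b$, then $A_g-A_b$ can only be rescaled. Its $g$th coordinate is positive and unchanged, so $A_g$ is unchanged too. Induction gives $v=0$, which proves (R3).

For (R4), compare $\phi_\lambda$ with $\phi_{\lambda^\dagger}$ under the scores of each, and add the two differences. Each rule maximizes its own scores, so

$$-\sum_{j=(h,g)}\frac{\lambda_j-\lambda_j^\dagger}{\pi_h}\,\big(M_j(\lambda)-M_j(\lambda^\dagger)\big)\ \ge\ L(\lambda^\dagger)-L(\lambda)\ \ge\ c|\lambda-\lambda^\dagger|^2 .$$

Thus the $J\times J$ block of the Jacobian is nonsingular.

(b) The densities are positive on an open hemisphere and extend smoothly by zero. We have $W_{12}=\psi\tanh(\beta A_1(\theta^\dagger)\cdot(x,1))$ for some $\beta>0$, and $|(x,1)|\ge1$, which gives (R2). Finally, $(0,v)$ is parallel to $(1,\theta^\dagger)$ only if $v=0$. □

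The density condition in (a) holds for normal groups with a common covariance matrix and affinely independent means. These include configurations E1, E2, E4, and E5 of [7].

## 4 Near-Optimal Rules

From now on the instance is regular. Put $\Lambda=N_0-\sum_{j\in J}\mu_jN_j$. Up to a term that does not depend on $u$, this is $\sum_{i,a}w_{Y_ia}u_{ai}$. Whenever the limits hold, $N_0\le\Lambda$.

On $\mathcal E$ we have $|N_j-nM_j|\le C\ell\sqrt n$, so the limits outside $J$ hold near $\theta^\dagger$. For $r=|\theta-\theta'|$, Lemma 3.1(a) gives

$$N_j(\theta)-N_j(\theta')=n\big(M_j(\theta)-M_j(\theta')\big)+O(\ell\sqrt{nr}+\ell^2).\tag{2}$$

If both points are within $\Delta=o(1)$ of $\theta^\dagger$, then

$$N_j(\theta)-N_j(\theta')=n\nabla M_j(\theta^\dagger)\cdot(\theta-\theta')+O(n\Delta r+\ell\sqrt{nr}+\ell^2).\tag{3}$$

The same estimate holds for $\Lambda$ with no gradient term. Finally, (2) and Lemma 3.1(d) give, for all $\theta\in\Theta$,

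$$\Lambda(\theta)\le\Lambda(\theta^\dagger)-cn|\theta-\theta^\dagger|^2+C\ell^2n^{1/3}.\tag{4}$$

**Lemma 4.1.** *On $\mathcal E$, let $\theta\in\Theta$ be within $\Delta=o(1)$ of $\theta^\dagger$, and put $m=\ell^3+\max_{j\in J}|N_j(\theta)|$. There is a feasible $\theta'$ with $|\theta'-\theta|\le Cm/n$ and*

$$N_0(\theta')\ge\Lambda(\theta)-C\big(m\Delta+m^2/n+\ell\sqrt m+\ell^3\big).$$

*Proof.* If $J$ is empty, take $\theta'=\theta$. Otherwise let $e=(N_j(\theta)+2\ell^3)_{j\in J}$, and note that $m=o(n)$. While $\|e\|_\infty>\ell^3$, use (R4) to move the interior coordinates by $O(|e|/n)$ so that the linear term of (3) cancels $e$. The error term is $o(|e|)$, so each step at least halves $\|e\|_\infty$. The total movement is $O(m/n)$. At the end, $-3\ell^3\le N_j\le-\ell^3$ for $j\in J$. Now apply (3) to $\Lambda$. □

Taking $\theta=\theta^\dagger$, and using (4), we obtain

$$\Lambda(\theta^\dagger)-n^{1/3}\le\mathrm{OPT}\le\Lambda(\theta^\dagger)+C\ell^2n^{1/3}.\tag{5}$$

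**Lemma 4.2.** *Let $t\ge\ell^3$ and $\rho=t^2\ell^6/n$. Partition $\mathbb R^p$ into grid cubes of diameter $\rho$. Let $Z$ count the cubes that contain a feasible $\theta\in U\cap\Theta$ with $N_0(\theta)\ge\mathrm{OPT}-t$. Then $E[Z\,I_{\mathcal E}]\le C$.*

*Proof.* Write $U'=U\cap\Theta$, and choose $\theta_Q\in Q\cap U'$ in each cube that meets $U'$. Fix $Q$. We modify the sample in favor of $Q$ while changing its law very little.

For an observation, let $D$ be the distance from $\theta_Q$ to the parameters in $U'$ that fail to classify it correctly. By (R3), each group $h$ has $P\{Y=h,D=\infty\}\ge c$. Put $\gamma=\ell^{-2}(nD)^{-1/2}$ if $\rho<D<\infty$, and $\gamma=0$ otherwise. Since $P\{0<D\le r\}\le Cr$,

$$E\gamma\le Cn^{-1/2},\qquad nE\gamma^2\le C\ell^{-3},\qquad \gamma\le\ell^{-2}.$$

Independently replace each observation having $Y=h$ and $D=\infty$, with probability $E[\gamma I_{\{Y=h\}}]/P\{Y=h,D=\infty\}$, by a draw from the law proportional to $\gamma I_{\{Y=h\}}\,dP$. On $Q\cap U'$, no count changes. Elsewhere on $U'$, the objective can only fall and the excesses can only rise.

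The new sample is i.i.d. with density $1+g$ relative to $P$, where $|g|\le\ell^{-2}$ and $nEg^2\le C\ell^{-3}$. Its log-likelihood ratio is at most $\sum_i g_i$. Under the new law $P'$, this sum has mean $nEg^2$ and variance at most $2nEg^2$. Bernstein's inequality gives, for every event $A$,

$$P'(A)\le eP(A)+e^{-c\ell^2}.\tag{6}$$

Consider a cube $Q'$ with $r=|\theta_{Q'}-\theta_Q|\ge C_1\rho$, where $C_1$ is a large constant, and suppose that

$$M_0(\theta_{Q'})-M_0(\theta_Q)\le c_0r/2.\tag{7}$$

By Lemma 3.1(b), the probability that $\theta_Q$ is correct and $\theta_{Q'}$ is not is at least $c_0r/4$. Discard the observations that are unsettled within $2\rho$ of either point. Probability at least $c_0r/8$ remains, and on it $\gamma\ge\ell^{-2}(nr)^{-1/2}$. The number of replacements in this set is binomial with mean at least $c\ell^{-2}\sqrt{nr}\ge c\ell t$. Hence, except with probability $e^{-c\ell^2}$, the objective falls by more than $t$ throughout every such $Q'\cap U'$.

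Now suppose that $\mathcal E$ holds and that $Q$ contains a point $\theta$ as in the statement. Let $\theta'\in Q'\cap U'$ be feasible for the new sample, with $r\ge C_1\rho$. Then $\theta'$ was feasible before, so $N_0(\theta')\le N_0(\theta)+t$. Estimate (2) and the Lipschitz continuity of $M_0$ imply (7). Thus $\theta'$ is worse than $\theta$ for the new sample.

Let $A_Q$ be the event that the problem restricted to $U'$ is feasible and has all its optima within $(C_1+1)\rho$ of $\theta_Q$. We have shown that

$$P\{\mathcal E\text{ holds and }Q\text{ is counted}\}\le P'(A_Q)+e^{-c\ell^2}.$$

Apply (6) and sum over the polynomially many cubes. Only boundedly many of the events $A_Q$ can occur together. □

## 5 Constructing Small Certificates

Consider an ellipsoid $\{\theta_0+Bv:|v|\le1\}$ within distance $\Delta=o(1)$ of $\theta^\dagger$. If an observation takes both labels of $F=\{a,b\}$ on it, write

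$$n\,\nu_{ab}(\theta_0+Bv)\cdot\xi=z+y\cdot v .$$

Then $y\ne0$ and $|z|\le|y|$. We call the hyperplane $z+y\cdot v=0$ a *wall* and record it as $(\hat y,\hat z)=(y,z)/|y|$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $nT_FB$. At most $d$ are nonzero. Since $\xi$ is within $O(\Delta)$ of $H_F$, its coordinates in the singular bases satisfy

$$y^l=\sigma_l\xi^l+O(\Delta n\|B\|).\tag{8}$$

Put $\Gamma_F(\tau)=\prod_{l=2}^d\max\{1,\sigma_l/\tau\}$.

**Lemma 5.1.** *Let $\tau\ge c\Delta n\|B\|$. The directions $\hat y$ of all possible $F$-walls with $\omega\le|y|<2\omega$ can be covered by $C\Gamma_F(\tau)$ balls of radius $\tau/\omega$.*

*Proof.* By (8), $|\hat y^l|\le b_l=\min\{1,(\sigma_l+C\tau)/\omega\}$. Some coordinate $l_0$ has $|\hat y^{l_0}|\ge p^{-1/2}$. That part of the sphere consists of two Lipschitz graphs over the other coordinates, so it needs at most $C\prod_{l\ne l_0}(1+b_l\omega/\tau)$ balls. Since $b_1\le\sqrt p\,b_{l_0}$, this is at most $C\Gamma_F(\tau)$. □

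We now describe two searches. Their levels are indexed by the powers of two $t$ between $n/\ell$ and $\ell^3$, in decreasing order. Put

$$R=\min\{t^2,\sqrt{nt}\}.$$

A node at level $t$ is the intersection of $\Theta$ with a closed grid box. The box has one side $K_1/n$ and all other sides $K/n$, rounded down to powers of two.

* The *plain search* has $K_1=K=t$. A node is discarded if its settled observations already exceed a limit. Otherwise its bound is the number of observations that are unsettled or correctly settled.
* The *conflict search* has $K_1=R$ and $K=\min\{t^{d/(d-1)},R\}$, and the long side is parallel to $V$. Its bound is the linear program consisting of the limits, the conflict cuts, and the equations $u_{ai}=0$ for labels not taken. If $d=2$, the boxes are cubes and their orientation is immaterial. If $d>2$ and $q=0$, we use the plain boxes.

The grids are nested, and each box has boundedly many children. Below the last level, we branch on the labels of the unsettled observations. We always expand a node with the largest bound, and we stop when that node has no unsettled observations. Both searches are correct on every input, and they expand only nodes with bound at least $\mathrm{OPT}$. Their leaves form a 1-certificate and a 2-certificate, respectively.

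In the next two lemmas, $\Omega$ is a node of the conflict search, $\theta_0\in\Omega$, and $u$ is feasible for its linear program. Put $\Delta=|\theta_0-\theta^\dagger|+CK_1/n$ and $t'=t+\Delta K_1$, and assume $\Delta=o(1)$.

**Lemma 5.2.** *On $\mathcal E$, $|\Lambda(u)-\Lambda(\theta_0)|\lesssim t'$.*

*Proof.* Enclose $\Omega$ in an ellipsoid centered at $\theta_0$, with one semiaxis $CK_1/n$ and the others $CK/n$. Then $\sigma_1\le CK_1$ and $\sigma_2\le CK$ for every pair $F$. Since $K^{d-1}\le t^d$ and $K_1\le t^2$,

$$\Gamma_F(\tau)\le Ct\quad\text{and}\quad\tau\,\Gamma_F(\tau)\le Ct^2\qquad(t\le\tau\le CK_1).\tag{9}$$

Only $O(K_1^2/n+\ell^2)=O(t)$ observations take three labels on $\Omega$. Only $O(t')$ have a wall with $|y|<t'$, because then $|z|<t'$. Divide the other unsettled observations into $O(\ell)$ classes, according to their pair $F=\{a,b\}$ and a dyadic range $\omega\le|y|<2\omega$.

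Fix a class, and give observation $i$ the weight $w_{Y_ia}-w_{Y_ib}$. We show that every level set $I=\{i:u_{ai}>x\}$, $0<x<1$, has total weight $O(\ell^3t')$ in absolute value. Integrating over $x$, and doing the same for $u(\theta_0)$, proves the lemma.

If $\hat z_i-\hat z_{i'}>|\hat y_i-\hat y_{i'}|$, then label $a$ for $i'$ conflicts with label $b$ for $i$. Hence $u_{ai'}\le u_{ai}$. The function

$$\chi(\hat y)=\min\Big\{2,\ \min_{i\in I}\big(\hat z_i+|\hat y-\hat y_i|\big)\Big\}$$

is 1-Lipschitz. The set $I$ contains all walls of the class strictly above its graph and none strictly below.

Decompose the region above the graph into maximal dyadic cubes of sides $\varepsilon=1,\frac12,\dots$, stopping at the last scale with $\tau=\varepsilon\omega\ge t'$. Cubes of side $\varepsilon$ lie within $O(\varepsilon)$ of the graph. By Lemma 5.1, only $O(\Gamma_F(\tau))$ such cubes can contain walls of the class.

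Their total probability is $O(\tau/n)$. To see this, move $\xi$ along a great circle perpendicular to $H_F$. The relevant arcs have length $O(\Delta)$, so along each of them $y$ changes by $O(\tau)$, and $\hat y$ changes by $O(\varepsilon)$ within the class. The condition $|z-|y|\chi(\hat y)|=O(\tau)$ therefore confines $z$ to an interval of length $O(\tau)$. Meanwhile $z$ changes at a rate of at least $cn$.

By $\mathcal E$, the Cauchy–Schwarz inequality, and (9), the total weight of the cubes at one scale differs from the sum of their expected weights by at most

$$C\ell\sqrt{\tau\Gamma_F(\tau)}+C\ell^2\Gamma_F(\tau)=O(\ell^2t).$$

On the class, $|W_{ab}|\le C\Delta$, and the class has area $O(K_1/n)$. The expected weights over all scales thus sum to $O(\Delta K_1)$. The walls left over lie in $O(\Gamma_F(t'))$ cubes of the last scale, with total probability $O(t'/n)$, so they number $O(\ell^2t')$. There are $O(\ell)$ scales. □

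**Lemma 5.3.** *On $\mathcal E$, $|N_j(u)-N_j(\theta_0)|\lesssim K+t'$ for $j\in J$.*

*Proof.* Let $\theta_-,\theta_+\in\Omega$ minimize and maximize the long coordinate. Every point of $\Omega$ is within $CK/n$ of the segment joining them. Ignore the $O(t)$ observations with three labels. An unsettled observation with the same label at both ends has $|n\nu_{ab}\cdot\xi|\le CK$ at one end. Ignore these $O(K)$ observations too.

Every other unsettled observation $i$ has a left label and a right label. Let $\beta_i^+$ be the supremum of the long coordinates at which it takes the left label. Let $\beta_i^-$ be the infimum for the right label. If $\beta_i^+<\beta_{i'}^-$, a conflict cut says that $u$ puts at least as much weight on the right label of $i$ as on that of $i'$.

Round $u$ by choosing the right label whenever its weight exceeds $x\in(0,1)$. Let $\theta_x$ be the point of the segment whose long coordinate is the largest $\beta_i^-$ among the observations so chosen, or $\theta_-$ if there are none. The rounded assignment can disagree with $u(\theta_x)$ at $i$ only if this coordinate lies in $[\beta_i^-,\beta_i^+]$. In that case $|n\nu_{ab}(\theta_x)\cdot\xi_i|\le CK$, so there are $O(K)$ disagreements.

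Averaging over $x$ shows that $N_j(u)$ is within $O(K)$ of an average of values of $N_j$ on $\Omega$. Since the long side is parallel to $V$, estimate (3) shows that these values vary by $O(K+\Delta K_1+\ell\sqrt{K_1})$. □

**Theorem 5.4.** *On a regular instance, the expected number of nodes is*

$$\lesssim n^{q/3}\quad\text{for the plain search},\qquad \lesssim n^{\frac{(q-1)_+(d-2)}{3(d-1)}}\quad\text{for the conflict search}.$$

*The plain search uses $\lesssim n+n^{(q+1)/3}$ arithmetic operations in expectation.*

*Proof.* Both trees always have polynomial size, so the complement of $\mathcal E$ contributes $o(1)$. Work on $\mathcal E$. The first level has $\ell^{O(1)}$ boxes, each with $O(n/\sqrt\ell)$ unsettled observations. By (4) and (5), every expanded node lies within $O(\ell^{-1/4})$ of $\theta^\dagger$.

Let $\theta_0$ belong to an expanded node at level $t$. Then

$$\mathrm{OPT}-\Lambda(\theta_0)\lesssim t',\qquad \mathrm{OPT}-N_0(\theta_0)\lesssim K+t',\qquad N_j(\theta_0)\lesssim K+t'\quad(j\in J).\tag{10}$$

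For plain boxes this holds because only $O(t)$ observations are unsettled. For the others it follows from Lemmas 5.2 and 5.3.

The first inequality, with (4) and (5), gives $n\Delta^2\lesssim t+\Delta\sqrt{nt}+n^{1/3}$. Hence

$$\Delta\lesssim\max\{n^{-1/3},\sqrt{t/n}\},\qquad \Delta R\lesssim t,\qquad t'\lesssim t.\tag{11}$$

Let $m$ be as in Lemma 4.1 for $\theta_0$. That lemma gives $\Lambda(\theta_0)\le\mathrm{OPT}+o(m)+C\ell^3$. The last two inequalities of (10) give $\Lambda(\theta_0)\ge\mathrm{OPT}+cm-\ell^CK$. Therefore $m\lesssim K$. Use Lemma 4.1 again, with $K\le R$, $R^2/n\le t$, and $\sqrt R\le t$. It yields a feasible point within $\ell^CK/n$ of $\theta_0$ whose value is at least $\mathrm{OPT}-\ell^Ct$.

It follows that the expanded boxes at level $t$ lie in balls of radius $\ell^CR/n$ whose expected number is bounded. For $t\le n^{1/3}$ this is Lemma 4.2. For larger $t$, one ball suffices by (11).

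Take points $\theta_0,\theta_0'$ of two expanded nodes in the same ball. From (3), (11), and $m\lesssim K$,

$$|n\nabla M_j(\theta^\dagger)\cdot(\theta_0-\theta_0')|\lesssim K\qquad(j\in J).$$

Thus the boxes in one ball lie within $\ell^CK/n$ of a translate of $V$. Comparing volumes, their number is

$$\lesssim\frac{R^qK^{p-q}}{K_1K^{p-1}}.$$

This equals $(R/t)^q$ for plain boxes and $(R/K)^{q-1}$ for the others. Both expressions are largest at $t=n^{1/3}$, where they give the stated exponents.

A box at the last level has $\ell^{O(1)}$ unsettled observations. Their hyperplanes divide it into $\ell^{O(1)}$ faces, so the final branching costs a polylogarithmic factor. Lastly, the plain search passes the list of unsettled observations from parent to child, at cost $O(t)$ per node, and $t(R/t)^q\le n+n^{(q+1)/3}$. □

## 6 Lower Bounds on Certificates

**Lemma 6.1.** *Let $V'\subset V$ be a subspace of dimension $q'\ge1$. On $\mathcal E$, there is a $q'$-dimensional ball $\Pi\subset\Theta$, parallel to $V'$, of radius $cn^{-1/3}$ and within $Cn^{-1/3}$ of $\theta^\dagger$, all of whose points are feasible and have $N_0\ge\mathrm{OPT}-C\ell^2n^{1/3}$. It can be chosen from a fixed list of $n^{O(1)}$ balls.*

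*Proof.* By (R4), some $v_0\in V$ points strictly into $\Theta$ in every coordinate where $\theta^\dagger$ is at a bound. Also by (R4), there is a vector $v_1=O(\ell/\sqrt n)$, supported on the interior coordinates and with entries in $\mathbb Z/n$, such that

$$N_j(\theta^\dagger)+n\nabla M_j(\theta^\dagger)\cdot v_1=-\ell^2n^{1/3}+O(1)\qquad(j\in J).$$

Center $\Pi$ at $\theta^\dagger+v_1+n^{-1/3}v_0$. On $\Pi$, estimate (3) gives $N_j=-\ell^2n^{1/3}+O(\ell n^{1/3})$ for $j\in J$, and $\Lambda=\Lambda(\theta^\dagger)+O(\ell n^{1/3})$. Now use (5). □

**Theorem 6.2.** *On $\mathcal E$, $S_1\gtrsim n^{q/3}$.*

*Proof.* Assume $q\ge1$ and take $V'=V$. Suppose that a leaf $\Omega$ contains points $\theta\pm v\in\Pi$ with $|v|\ge\ell^3n^{-2/3}$. Choose the facet $\{a,b\}$ and the cap as in (1), with $a$ a group. The negative band in (1) contains at least $cn|v|$ observations of group $a$. Each has label $b$ at $\theta$, label $a$ at one of $\theta\pm v$, and label $b$ at the other.

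Assign these observations half to $a$ and half to $b$, and assign all others as $\phi_\theta$ does. No excess increases, so this gives a point of $\mathcal R_1(\Omega)$. Its value is at least $\mathrm{OPT}-C\ell^2n^{1/3}+c\ell^3n^{1/3}$, a contradiction. Every leaf therefore meets $\Pi$ in a set of diameter at most $2\ell^3n^{-2/3}$. Comparing volumes proves the theorem. □

To handle cuts, we find many observations whose walls are far from all other walls. The distance between two walls is the distance between their vectors $(\hat y,\hat z)$, minimized over a change of sign.

Fix $k$ and put $\tau=k\ell^3n^{1/3}$. Let $f$ be the number of facets. An ellipsoid within $Cn^{-1/3}$ of $\theta^\dagger$ is *wide* if $\Gamma_F(\tau)>\tau\ell^{2f+2}$ for some facet $F$. For ellipsoids this close to $\theta^\dagger$, the error in (8) is $O(n^{1/3})=o(\tau)$.

**Lemma 6.3.** *Fix a wide ellipsoid. There is a number $\sigma$, with $\delta=\tau/\sigma=o(1)$, such that the following holds on $\mathcal E$ except with probability $e^{-c\tau}$. At least $c\sigma$ observations take exactly two labels on the ellipsoid, one of them correct, and have a wall with $|\hat z|\le\frac12$ at distance at least $\delta$ from every other wall.*

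*Proof.* Write $\Gamma_F=\Gamma_F(\tau)$. By the pigeonhole principle, there is $\Gamma\ge\tau$ such that no facet has $\Gamma_F\in(\Gamma,\ell^2\Gamma]$ and some facet has $\Gamma_F>\ell^2\Gamma$. Among the latter, choose $F=\{a,b\}$ with the largest $\sigma_1$, naming the labels so that $a$ is a group. Put $\sigma=\sigma_1$. Since $(\sigma/\tau)^{d-1}\ge\Gamma_F\ge\tau$, we have $\delta=o(1)$.

Call a wall *heavy* if it belongs to a facet and has $|y|>2\sigma$. By (8) and the choice of $F$, its facet $F'$ has $\Gamma_{F'}\le\Gamma$. By Lemma 5.1, the directions of all heavy walls lie in $C\ell\Gamma$ balls of radius $\delta$. On $\mathcal E$ there are only $O(\sigma)$ other walls. Indeed, those with $|y|\le2\sigma$ have $|z|\le2\sigma$, and pairs that are not facets contribute $O(n^{1/3})$ by Lemma 3.1(a).

Use the singular coordinates of $F$, and take a cap from Lemma 3.1(b) on which $|\xi^1|\ge c$. A *candidate* is an observation of group $a$ in this cap with $|z|\le c'\sigma$. For small $c'$, estimate (8) gives $|y^1|\ge c\sigma$ and $|\hat z|\le\frac12$. On $\mathcal E$, the number of candidates is between $c\sigma$ and $C\sigma$.

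In the coordinates $(z/\xi^1,\xi^2/\xi^1,\dots,\xi^d/\xi^1)$, a candidate has conditional density $O(1/\sigma)$. It lies in a box with first side $O(\sigma)$ and other sides $O(1)$. By (8), prescribing $\pm\hat y$ to within $2\delta$ confines each $\xi^l/\xi^1$ to an interval of length $O(\min\{1,\tau/\sigma_l\})$. This has probability $O(1/\Gamma_F)$. Prescribing the whole wall to within $\delta$ also confines $z/\xi^1$ to length $O(\tau)$. This has probability $O(\delta/\Gamma_F)$.

Condition on which observations are candidates and on the values of all others, assuming that the counts above hold. Reveal the candidates in order. Each lies within $\delta$ of a wall of a non-candidate or an earlier candidate with conditional probability at most

$$C\,\frac{\ell\Gamma+\sigma\delta}{\Gamma_F}=O(1/\ell).$$

By Chernoff's bound, at most a quarter of them do so, except with probability $e^{-c\sigma}$. The same holds in the reverse order. Thus at least half of the candidates have the required separation. □

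**Lemma 6.4.** *Let an ellipsoid of dimension at least two lie in $\Pi\cap\Omega$, and suppose that the conclusion of Lemma 6.3 holds for it. Then $\mathcal R_k(\Omega)$ contains a point with $N_0\ge\mathrm{OPT}+1$.*

*Proof.* Call the observations of Lemma 6.3 *selected*. Let $\bar u$ be the average of $u(\theta_0+Bv)$ over $v$ uniform in the unit ball. It satisfies the limits and has value at least $\mathrm{OPT}-C\ell^2n^{1/3}$.

For every selected observation, move weight $\epsilon=c''\delta/k$ from its wrong label to its correct label, where $c''$ is a small constant. Call the result $u$. No excess increases, and the objective gains $c\sigma\delta/k=c\ell^3n^{1/3}$.

It remains to show that $(\theta_0,u)\in\mathcal R_k(\Omega)$. Given a set $I$ of at most $k$ observations, we alter the law of $v$ so that it has mean zero and induces $u_I$. The labels of $I$ are determined by $O(k)$ walls.

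Let $i\in I$ be selected, and consider the disc in which its wall meets $\{|v|\le\frac34\}$. The affine function $\hat z+\hat y\cdot v$ of any other wall has maximum modulus at least $c\delta$ on this disc. Otherwise it would be within $O(c\delta)$ of a multiple of the function of wall $i$. Both normals are unit vectors, so for small $c$ the walls would be closer than $\delta$. Consequently, the fraction of the disc within $3\eta$ of that other wall is $O(\eta/\delta)$.

With $\eta=c\delta/k$, at least half of the disc is farther than $3\eta$ from all other walls of $I$. The prism of height $\eta$ over this part, on the wrong side of wall $i$, has probability at least $c\eta\ge\epsilon$. Reflect mass $\epsilon$ of the prism across the wall. This changes the label of $i$ and of no other member of $I$. Prisms for different selected observations are disjoint, so all the reflections can be made together.

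The mean of $v$ has moved by $O(k\epsilon\eta)=o(1/k)$. The points of $\{|v|\le\frac12\}$ farther than $c/k$ from every wall of $I$ have probability at least $c$, and they lie outside the prisms. Translating them by a vector of length $o(1/k)$ restores the mean without changing any label of $I$. □

**Theorem 6.5.** *Let $V'\subset V$ have dimension $q'$, and suppose that the maps $T_F$ of $s'$ facets are jointly injective on $V'$. With probability at least $1-e^{-c\ell^2}$, simultaneously for all $k$,*

$$S_k\gtrsim k^{-q'}\,n^{(q'-2s')/3}.$$

*In particular, this holds with $q'=q$ and $s'=s$.*

*Proof.* We may assume $q'>2s'\ge2$ and $\tau\le n^{2/3}$, since otherwise the claim is trivial.

A convex body in $\mathbb R^{q'}$ contains an ellipsoid whose concentric $q'$-fold dilation contains the body [16]. Shrink this ellipsoid by half and round its coefficients. We obtain a fixed family of $n^{O(1)}$ ellipsoids with the following property: every convex subset of a possible $\Pi$, with relative volume at least $n^{-q'}$, contains a member having a constant fraction of its volume.

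A union bound makes Lemma 6.3 hold for all relevant $k$ and all wide members. By Lemma 6.4, the intersection of a leaf with $\Pi$ contains no wide member.

Consider a member that is not wide. Stack the matrices $nT_FB$ of the $s'$ facets, rotating each block so that its rows have lengths $\sigma_l$. Joint injectivity, the Cauchy–Binet formula, and Hadamard's inequality give

$$n^{q'}\operatorname{vol}\ \le\ C\tau^{q'}\prod_F\max\{1,\sigma_1^F/\tau\}\,\Gamma_F(\tau)\ \lesssim\ \tau^{q'}n^{2s'/3}.$$

Here we used $\sigma_1^F\le Cn^{2/3}$ and $\Gamma_F(\tau)\lesssim\tau$. Since $n^{q'}\operatorname{vol}\Pi\ge cn^{2q'/3}$, each leaf covers a fraction $\lesssim k^{q'}n^{(2s'-q')/3}$ of $\Pi$. □

## 7 Effect of the Number of Groups

Proposition 3.2 and Theorems 5.4, 6.2, and 6.5 give the table in Section 2. Markov's inequality converts the upper bounds into bounds that hold with probability tending to one. We record the two sharpest consequences.

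**Corollary 7.1.** *For a regular hyperplane instance in $\mathbb R^d$ and any $2\le k=n^{o(1)}$, with probability tending to one,*

$$S_1=n^{d/3+o(1)}\qquad\text{and}\qquad S_k=n^{(d-2)/3+o(1)}.$$

**Corollary 7.2.** *Consider DAMIP under the hypotheses of Proposition 3.2(a).*

*(a) With probability tending to one, $S_1=n^{q/3+o(1)}$.*

*(b) For $G=3$, the conflict search has $(\log n)^{O(1)}$ nodes in expectation on every such instance.*

*(c) For every $G\ge4$, there is an instance on which, for $k=n^{o(1)}$ and with probability tending to one,*

$$S_k\ge n^{\max\{1,\,G(G-4)\}/3-o(1)}.$$

*Proof.* Only (c) remains. Let $X=\xi$ have a density $\psi$ as in Proposition 3.2(a) that is invariant under cyclic shifts of the coordinates. Let $P\{Y=h|\xi\}$ be proportional to $\xi^h$. The priors are then equal.

Take $\lambda^\dagger_{g+1,g}=2/G$, with indices modulo $G$, and all other entries zero. The scores are proportional to $\xi^g-2\xi^{g+1}$, so judgment is reserved near the direction of $(1,\dots,1)$. Set $\alpha_{g+1,g}$ equal to the corresponding error rate of this rule, and set the other limits to $1$. This instance is regular with $q=G(G-2)$. For $G\ge5$, apply Theorem 6.5 with $s=G$.

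For $G=4$, we have $\dim V=8$. Call $(\lambda_{hg})_{h\neq g}$ block $g$. The directions $(2,1,x,y)$, with $(x,y)$ near $(1,1)$, show that $\{1,0\}$ is a facet. By symmetry, so is every $\{g,0\}$. The direction $(7,3,1,1)$ shows that $\{1,2\}$ is a facet. Raising an entry of block 1 can only enlarge the region of label 2, and it does so at a positive rate along this facet. Hence the block-1 gradient of $M_{(3,2)}$ is nonzero.

We may assume that the block-1 gradient of $M_{(2,1)}$ is not a multiple of it. If it is, average $\psi$ with a symmetric Lipschitz density concentrated near the cyclic shifts of the direction $(2,1,x,y)$, and reset the limits. The new mass adds nothing to the first gradient. To the second it adds a nonzero vector nearly parallel to $(1,x,y)$, and $(x,y)$ can be chosen to make the two gradients independent.

Thus $V$ meets block 1 in dimension at most one. The common kernel of the maps $T_{\{g,0\}}$ for $g=2,3,4$ is block 1. Theorem 6.5 now applies with $q'=7$ and $s'=3$. □

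## 8 Conclusion and Discussion

On regular data, the size of a branch-and-bound proof for DAMIP is governed by the number of slack limits. Each one contributes a factor $n^{1/3}$. With at most two slack limits, a proved optimum is available in nearly linear expected time for any fixed number of groups.

Conflict cuts can reduce the tree by a power of $n$. For the three-group version of the cyclic instance in Section 7, they reduce it from about $n$ leaves to polylogarithmically many. Three is the largest number of groups for which sparse cuts give polylogarithmic trees on all regular instances.

The results have limitations. They are asymptotic for a fixed distribution, and the logarithmic factors are large. For DAMIP with cuts and $G\ge4$, the upper and lower exponents do not match. On the cyclic instances, the exponent lies between $G(G-4)/3$ and $G(G-3)/3$. The lower bounds do not cover dense cuts, cuts derived from the limits or from an incumbent, or branching into nonconvex sets of parameters. Forbidding one label for an observation that can take three is an example of the last kind.

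Lemma 5.2 depends on the assumption of [7] that the Bayes optimal rule is known. That assumption makes the weighted labels cancel at every point of a decision boundary. It remains open how much conflict cuts gain when the group densities are misspecified.
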